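\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,booktabs}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Optimal Recovery of Power-Law Signals from Highly Undersampled Measurements Using Nonconvex Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines, with the exact constant, how accurately a power-law signal can be recovered from $m$ nonadaptive linear measurements when both the matrix and the decoder may be chosen freely. The signal has length $n$, its $k$th largest coefficient decays like $k^{-1/p}$ with $0<p<2$, and both $n/m$ and $m/\log(n/m)$ tend to infinity. We show that the measurements are worth $k^*=(1/p-1/2)\,m/\log(n/m)$ coefficients. If the coefficients are i.i.d.\ symmetric $p$-stable, then for every matrix and every decoder the squared error is, with high probability, at least $1-o(1)$ times that of the best $k^*$-term approximation. For every signal with this decay, a Gaussian matrix and a polynomial-time decoder come arbitrarily close to this error from noiseless data. The decoder is an $\ell_1$ initialization followed by a fixed number of hard-thresholding steps. The optimal constant is smaller than the known constant of the tuned LASSO by the factor $(2/p)^{2/p}$. If a random fraction $\omega$ of the measurements is hit by arbitrarily strong outliers, $k^*$ is multiplied by $1-\omega$. The lower bound rests on an extension of the monotonicity of entropy in the central limit theorem to weakly dependent summands.
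\end{abstract}

\section{Introduction}

Compressive sensing (CS) seeks to recover a signal $\x\in\mathbb{R}^n$ from $m\ll n$ measurements
\begin{equation}\label{model}
\y=\A\x+\bm\xi,
\end{equation}
where $\A\in\mathbb{R}^{m\times n}$ is the sensing matrix and $\bm\xi$ is noise. Images and other natural signals are rarely sparse. Their standard model in CS is a power law, in which the $k$th largest coefficient has magnitude about $k^{-1/p}$ for some $0<p<2$ \cite{CT,Don}. A smaller $p$ means a more compressible signal.

The usual decoder is $\ell_1$-regularization (LASSO), which shrinks the large coefficients. Nonconvex penalties reduce this bias and have weaker sufficient conditions for sparse recovery \cite{CS}. To handle impulsive noise as well, Wen \emph{et al.} \cite{Wen} studied the formulation
\begin{equation}\label{LA}
\min_{\x}\Big\{\frac1\mu\|\A\x-\y\|_1+P(\x)\Big\}
\end{equation}
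with a nonconvex penalty $P$. They smoothed the loss, started from the convex solution and used continuation. In Gaussian mixture noise, their $\ell_q$ penalty gained 3.38 dB over the $\ell_1$ penalty on a sparse phantom, but only 0.98 dB on a magnetic resonance image. They inferred that the benefit of nonconvexity fades as the signal becomes less compressible. A similar contrast between phantoms and photographs is reported in \cite{MRV}.

This observation raises two questions. How much can nonconvexity gain on a signal of given compressibility? And could a different penalty, decoder or sensing matrix gain more?

Earlier work gives two kinds of partial answers. The first kind covers all matrices but leaves a constant factor open. It includes the Gelfand widths of $\ell_p$ balls \cite{FPRU}, lower bounds for randomized sparse recovery \cite{DIPW,PW}, and minimax bounds in Gaussian noise \cite{CD}. Such bounds cannot distinguish methods that differ by a few decibels. The sharp results of \cite{WV} also allow optimized matrices, but they concern exact or noise-stable recovery, which is impossible when the coefficients have a density and $m\ll n$.

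The second kind gives exact constants for Gaussian matrices. Donoho, Johnstone, Maleki and Montanari \cite{DJMM} computed the minimax error of the tuned LASSO on the weak $\ell_p$ ball, where the power law is least favorable. When $n\to\infty$ and then $m/n\to0$, this squared error is asymptotic to
\begin{equation}\label{lasso}
\Big(\frac{2}{2-p}\Big)^{2/p}\Big(\frac{2\log(n/m)}{m}\Big)^{2/p-1}.
\end{equation}
At a fixed ratio $m/n$, compressible priors are studied in \cite{GCD}, $\ell_q$ penalties are analyzed by message passing and the replica method in \cite{ZMW}, and the Bayes error for priors with finite fourth moment is studied in \cite{RP}. These results do not say whether another matrix would do better.

In this paper we show that the best squared error for power-law signals, over all matrices and all decoders, is asymptotic to
\begin{equation}\label{opt}
\Big(\frac{p}{2-p}\Big)^{2/p}\Big(\frac{2\log(n/m)}{m}\Big)^{2/p-1}
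\end{equation}
when $n/m\to\infty$ and $m/\log(n/m)\to\infty$. This is the error of an oracle that is given the
\begin{equation}\label{kstar}
k^*=\Big(\frac1p-\frac12\Big)\frac{m}{\log(n/m)}
\end{equation}
largest coefficients and sets the others to zero.

\subsection{Contributions}

First, we prove the lower bound (Theorem 2), which is the main result. For a signal with i.i.d.\ symmetric $p$-stable coefficients, no nonadaptive linear measurements and no decoder can locate more than $(1+o(1))k^*$ large coefficients or improve on \eqref{opt}, except with vanishing probability. The measurements may be noiseless and of infinite precision, and nothing is assumed about the matrix. We are not aware of an earlier lower bound for compressible signals that covers all matrices and has the sharp constant.

The proof uses the monotonicity of entropy of Artstein, Ball, Barthe and Naor \cite{ABBN}. Conditioning on what a decoder has found destroys the independence that this theorem needs. We prove a version for Gaussian-smoothed sums in which dependence is measured by mutual information (Lemma 5). It follows the Fisher information proofs in \cite{MB,TV}, with their variance inequality replaced by an information inequality. Entropy power inequalities under other notions of dependence appear in \cite{Joh}.

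Second, we give a polynomial-time algorithm that comes arbitrarily close to \eqref{opt} with a Gaussian matrix, for every power-law signal. We compute its limiting error for each penalty in \cite{Wen} under i.i.d.\ impulsive noise, for thresholds above an explicit critical level (Theorem 1). With gross outliers at random positions, the upper and lower bounds still match (Corollary 2).

Thus the largest possible gain over \eqref{lasso} is the factor $(2/p)^{2/p}$. It equals 6.02 dB at $p=1$ and decreases to 0 dB as $p\to2$.

\subsection{Outline and Notations}

Section II describes the signals and the proximity operators. Section III presents the algorithm. Section IV contains its analysis and the lower bound. Section V compares penalties and losses, and Section VI concludes.

\textit{Notations:} Logarithms are natural. We put
\[
L=\log(n/m),\qquad K=\frac{m}{2L},
\]
and all limits are taken with $L\to\infty$ and $K\to\infty$. In particular, $\log n=o(m)$. ``With high probability'' (w.h.p.) means with probability tending to one, and $o_P$, $O_P$ denote orders in probability. The $k$th largest magnitude in $\x$ is $|x|_{(k)}$, and $E_k(\x)=\sum_{j>k}|x|_{(j)}^2$. The columns of $\A$ are $\mathbf a_j$, and $\|\cdot\|$ is the Euclidean norm. We write $H$, $h$, $I$ and $\KL$ for entropy, differential entropy, mutual information and relative entropy. The symbols $g$ and $\g$ denote a standard Gaussian variable and vector. Constants $c,C>0$ do not depend on $m$, $n$, the matrix or the decoder.

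\section{Signal Model and Proximity Operators}

We scale the signal so that its $K$th largest entry is about one. Multiplying squared errors by $K^{-2/p}$ restores the scale of Section I.

A sequence of deterministic or random signals is a \emph{power-law signal} of index $p\in(0,2)$ if, for every $u>0$,
\begin{equation}\label{PL}
\frac{\#\{j:|x_j|>u\}}{K}\to u^{-p},\qquad
\frac1K\sum_{|x_j|\le u}x_j^2\to\frac{p}{2-p}u^{2-p}
\end{equation}
in probability. One example is any signed permutation of $\big((K/k)^{1/p}\big)_{k\le n}$. Another is $x_j=(K/n)^{1/p}X_j$ with i.i.d.\ $X_j$ satisfying $\Prb(|X_j|>t)\sim t^{-p}$. In this case the means in \eqref{PL} converge and the variances are $O(1/K)$. When the $X_j$ are symmetric $p$-stable, we call $\x$ the \emph{stable signal}.

From \eqref{PL} we get $|x|_{(\lceil tK\rceil)}\to t^{-1/p}$ and
\begin{equation}\label{Ek}
\frac{E_{tK}(\x)}{K}\to\frac{p}{2-p}\,t^{1-2/p},\qquad
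\frac{E_{k^*}(\x)}{K}\to\Big(\frac{p}{2-p}\Big)^{2/p}.
\end{equation}

A \emph{thresholding rule} is an odd function $\eta$ that vanishes on $[0,1]$, is Lipschitz on $(1,\infty)$, and satisfies $|u-\eta(u)|\le1$. We apply $\eta_\tau(u)=\tau\eta(u/\tau)$ entrywise. By \eqref{PL},
\begin{equation}\label{J}
\frac{\|\x-\eta_\tau(\x)\|^2}{K}\to J\tau^{2-p},\qquad
J=\frac{p}{2-p}+\int_1^\infty\big(u-\eta(u)\big)^2\,p\,u^{-p-1}\,du .
\end{equation}
The proximity operators listed in \cite{Wen}, scaled to have threshold one, are all of this form.

(i) Hard-thresholding. Here $\eta(u)=u$ for $u>1$, and $J=J_0=p/(2-p)$.

(ii) Soft-thresholding. Here $\eta(u)=u-1$ for $u>1$, and $J=J_1=2/(2-p)$.

(iii) $\ell_q$ penalty, $0<q<1$. For $u>1$ we have $\eta(u)=u-b$, where $b\in(0,b_q)$ solves
\begin{equation}\label{bias}
b(u-b)^{1-q}=b_q(1-b_q)^{1-q},\qquad b_q=\frac{q}{2-q}.
\end{equation}
The slope of $\eta$ is at most $2/(2-q)$. We write $J_q$ for the constant in \eqref{J}.

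(iv) SCAD and minimax concave penalties with a fixed shape parameter. Here $\eta$ is piecewise linear and $J_0<J<J_1$.

\section{Proposed Algorithm}

Let $\A$ have i.i.d.\ $\mathcal N(0,1/K)$ entries, and let $\A$, $\x$ and $\bm\xi$ be independent. The noise entries are i.i.d. Their law may depend on $n$, and we assume that it converges weakly on $[-\infty,\infty]$ to the law of a variable $\zeta$ with $\Prb(|\zeta|<\infty)>0$. This covers noiseless data, Gaussian mixtures and $\alpha$-stable noise. Mass at $\pm\infty$ represents gross outliers.

Fix $\delta\in(0,1)$. Let $(\A_0,\y_0)$ consist of the first $m_0=\lceil\delta m\rceil$ measurements, and $(\A_1,\y_1)$ of the other $m_1$. As in \cite{Wen}, the starting point solves the convex version of \eqref{LA}:
\begin{equation}\label{init}
\x^0\in\arg\min_{\mathbf z}\Big\{\frac1{m_0}\|\y_0-\A_0\mathbf z\|_1+\frac{24}{\sqrt\delta\,K}\|\mathbf z\|_1\Big\}.
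\end{equation}

Let $\psi$ be the derivative of the loss. We require that $\psi$ and $\psi'$ be Lipschitz and have finite limits at $\pm\infty$. Two examples are
\begin{equation}\label{scores}
\psi(t)=\frac{t}{\sqrt{t^2+\varepsilon^2}}\qquad\text{and}\qquad\psi(t)=t\,e^{-t^2/B^2}.
\end{equation}
The first comes from the smoothed $\ell_1$-loss of \cite{Wen}, and the second from a redescending loss. Given thresholds $\tau_0,\dots,\tau_{N-1}$, we iterate
\begin{equation}\label{iter}
\bm\rho^t=\y_1-\A_1\x^t,\qquad
\x^{t+1}=\eta_{\tau_t}\Big(\x^t+\frac{K}{\sum_i\psi'(\rho_i^t)}\,\A_1^T\psi(\bm\rho^t)\Big).
\end{equation}
This is a proximal gradient method with continuation in the regularization parameter. The number $N$ does not grow with $n$, so the cost is one linear program and $O(mn)$ further operations.

The ingredients are familiar. Iterative hard-thresholding is analyzed in \cite{BD}, decreasing thresholds and sample splitting are used in \cite{Nda,NT}, and the step size is that of a one-step M-estimator \cite{Bic}. The recursion in Theorem 1 is a limiting form of state evolution \cite{DMM}.

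\section{Performance Analysis}

This section first computes the error of the algorithm and then bounds the error of every method. All proofs are in the appendices.

\subsection{Error of the Algorithm}

\textbf{Lemma 1.} In the setting of Section III, there is a constant $\bar\sigma$, depending only on $p$, $\delta$ and the law of $\zeta$, such that $\|\x^0-\x\|^2\le\bar\sigma^2K$ w.h.p.\ for every power-law signal.

Lemma 1 is a bound of standard type \cite{BC}, and it gives the right order. The constant is governed by
\[
\Gamma(\sigma)=\frac{\E\,\psi(\zeta+\sigma g)^2}{\big(\E\,\psi'(\zeta+\sigma g)\big)^2},
\]
where $g$ is independent of $\zeta$, and $\Gamma(\sigma)=\infty$ if the denominator vanishes.

\textbf{Theorem 1.} In the setting of Section III, let $\x$ be a power-law signal and put $\sigma_t^2=J\tau_{t-1}^{2-p}$ for $1\le t\le N$. Suppose that
\begin{equation}\label{cond}
(1-\delta)\tau_0^2>\sup_{0\le\sigma\le\bar\sigma}\Gamma(\sigma),\qquad
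(1-\delta)\tau_t^2>\Gamma(\sigma_t)\quad(1\le t<N).
\end{equation}
Then $\|\x^N-\eta_{\tau_{N-1}}(\x)\|^2=o_P(K)$, and $\|\x^N-\x\|^2/K\to J\tau_{N-1}^{2-p}$ in probability.

\subsection{Lower Bound for All Matrices and Decoders}

The idea is the following. The stable signal is a sum of independent jumps. Deleting a small fraction $t$ of them only rescales its law, so the entropy of $\A\x$ drops by about $tm/p$, whatever the matrix is. If a decoder locates $k$ large coefficients, their positions account for $tkL$ of this drop. By monotonicity of entropy, the rest of the signal accounts for at least $tm/2$. Hence $kL+m/2\le m/p$, which is \eqref{kstar}.

To make this precise, put $\beta=p/2$ and
\[
\nu(dv)=c_p\,\frac Kn\,v^{-1-\beta}\,dv,\qquad v>0 .
\]
If $V$ is the sum of the points of a Poisson process with intensity $\nu$, then $\sqrt V g$ has characteristic function $\E e^{-z^2V/2}=\exp(-c(K/n)|z|^p)$. We choose $c_p$ so that this is the law of an entry of the stable signal.

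Fix levels $0<v_0<v_1$ and an integer $r\ge3$, and put $\theta=1-1/r$. Let $\V(t)\in\mathbb R^n$ have independent entries, each the sum of the points of a Poisson process with intensity $t\nu$ restricted to $(0,v_1]$. Given $\V(t)$, let $\bar\x(t)\sim\mathcal N(\mathbf 0,\mathrm{diag}\,\V(t))$. We realize $(\V,\bar\x)=(\V(1),\bar\x(1))$ as the sum of $r$ independent copies $(\V^{(i)},\bar\x^{(i)})$ of $(\V(1/r),\bar\x(1/r))$. Likewise we write $\g=\g_1+\dots+\g_r$, where the $\g_i\sim\mathcal N(\mathbf 0,\Id_m/r)$ are independent of each other and of the signal.

In the following lemmas $\A$ is any deterministic matrix of rank $m$, and $K$ and $L$ are sufficiently large. We put
\[
\Sg(t)=\A\,\mathrm{diag}(\V(t))\,\A^T,\qquad\Sg=\Sg(1),\qquad\lambda=L^{-2/\beta}.
\]

\textbf{Lemma 2.} For $0<t'<t$ and $s>0$,
\[
h\big(\A\bar\x(t)+\sqrt{ts}\,\g\big)-h\big(\A\bar\x(t')+\sqrt{t's}\,\g\big)\le\frac mp\log\frac t{t'} .
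\]

\textbf{Lemma 3.} After $\A$ is multiplied on the left by a suitable invertible matrix,
\begin{equation}\label{norm}
\E\log\det(\Id+\lambda\Sg^{-1})\le CK,\qquad
I\big(\bar\x;\A\bar\x+\lambda^{-1/2}\g\big)\le CK,\qquad
\max_j\|\mathbf a_j\|\le n^{1/\beta}.
\end{equation}

Lemma 2 supplies the term $m/p$. Lemma 3 gives coordinates in which noise of variance $\lambda$ is almost harmless, while noise of variance $1/\lambda$ hides almost everything. The logarithm of the ratio of these levels is only $O(\log L)$. We define
\[
\Z=\A\bar\x+\sqrt\lambda\,\g,\qquad\Z^i=\Z-\A\bar\x^{(i)}-\sqrt\lambda\,\g_i .
\]

\textbf{Lemma 4.} Suppose that \eqref{norm} holds, and let $f$ be the density of $\Z$. Then $\mathrm{Var}(\log f(\Z))\le Cm\log n$. The same bound holds for each $\Z^i$ with its own density.

Lemma 4 turns entropy bounds into statements that hold with high probability. The next lemma supplies the term $m/2$, and it is independent of the signal model.

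\textbf{Lemma 5.} Let $\U_1,\dots,\U_r\in\mathbb R^m$ have finite second moments, with $(\U_i)_i$ independent of $(\g_i)_i$. Suppose that $I(\U_i;(\U_k)_{k\ne i})\le T$ for each $i$. Put
\[
\W_s=\sum_k(\U_k+\sqrt s\,\g_k),\qquad
\W_s^i=\sum_{k\ne i}(\U_k+\sqrt s\,\g_k),\qquad
\Delta(s)=\sum_i\big[h(\W_s)-h(\W^i_s)\big].
\]
Then, for $0<s_0<s_1$ and a constant $C_r$ depending only on $r$,
\[
\Delta(s_0)\ge\Delta(s_1)-C_r\sqrt{mT}\,\Big(1+\log\frac{s_1}{s_0}\Big).
\]

For $T=0$, letting $s_1\to\infty$ gives $\Delta(s_0)\ge\frac{rm}2\log\frac1\theta$, which is the monotonicity of entropy \cite{ABBN}. We shall apply the lemma with $T$ of order $K$, where the error term is $o(m)$.

\textbf{Lemma 6.} Fix $M>0$. Let $S$ be a set of at most $MK$ indices that is a function of $\A\bar\x$, and let $B_i=\{j:V_j^{(i)}>v_0\}$. Then, uniformly in $\A$ and in the rule defining $S$,
\[
\sum_{i=1}^r|S\cap B_i|\le\Big(r\log\frac1\theta\Big)k^*+o_P(K).
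\]

Since $r\log(1/\theta)\to1$ as $r\to\infty$, removing the truncation gives the main result.

\textbf{Theorem 2.} Let $0<p<2$, $L\to\infty$ and $K\to\infty$, and let $\x$ be the stable signal. Let $\A\in\mathbb R^{m\times n}$ be any deterministic or random matrix independent of $\x$. Fix $\epsilon,u,M>0$. Let an estimate $\hat\x$ and a set $S$ of at most $MK$ indices be arbitrary measurable functions of $\A$, $\A\x$ and independent randomness. Then w.h.p., uniformly over all these choices,
\begin{align}
\#\{j\in S:|x_j|>u\}&\le(1+\epsilon)k^*,\label{list}\\
\|\hat\x-\x\|^2&\ge(1-\epsilon)E_{k^*}(\x).\label{lower}
\end{align}

The theorem also holds with any independent measurement noise, since a decoder can add such noise itself. The stable signal is a power-law signal, so no method can guarantee a smaller error on the class \eqref{PL}. A lower bound cannot hold for every distribution in that class. For example, a random permutation of a fixed vector is determined by one generic noiseless measurement.

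\section{Comparison of Penalties and Losses}

We now take the Gaussian mixture noise of \cite{Wen} with no background term and strong outliers:
\begin{equation}\label{mix}
\xi_i=0\ \text{ with probability }1-\omega,\qquad
\xi_i\sim\mathcal N(0,\kappa)\ \text{ with probability }\omega,
\end{equation}
where $0\le\omega<1$ and $\kappa=\kappa_n\to\infty$. The case $\omega=0$ is noiseless. Put $\gamma=\frac2\pi(1-\omega)^2$ for the smoothed $\ell_1$-loss and $\gamma=1-\omega$ for the redescending loss in \eqref{scores}.

\textbf{Corollary 1.} Fix a thresholding rule, one of these two losses, and a number
\begin{equation}\label{reach}
\mathcal E>J^{2/p}\gamma^{1-2/p}.
\end{equation}
The constants $\delta$, $N$, $\tau_t$ and $\varepsilon$ or $B$ can be chosen so that $\|\x^N-\x\|^2/K\to\mathcal E$ in probability, for every power-law signal and every sequence $\kappa_n\to\infty$. Moreover, $J_q$ is strictly increasing in $q\in[0,1]$.

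\textbf{Corollary 2.} Let the noise be \eqref{mix}, and fix $\epsilon>0$.

(i) With a Gaussian matrix, hard-thresholding, the redescending loss and suitable constants, the algorithm satisfies
\[
\|\x^N-\x\|^2\le(1+\epsilon)E_{(1-\omega)k^*}(\x)
\]
w.h.p., for every power-law signal and every sequence $\kappa_n\to\infty$.

(ii) For the stable signal and any sequence of matrices independent of the signal and the noise, there is a sequence $\kappa_n\to\infty$ such that every decoder satisfies, w.h.p.,
\[
\|\hat\x-\x\|^2\ge(1-\epsilon)E_{(1-\omega)k^*}(\x).
\]

For $\omega=0$, Corollary 2 and \eqref{Ek} give \eqref{opt}. Gaussian matrices are therefore optimal to first order, and no gap separates polynomial-time decoding from unrestricted decoding.

Formula \eqref{reach} separates the effect of the penalty from that of the loss. Table I evaluates both factors.

\begin{table}[!h]
\centering
\caption{Factors in \eqref{reach}, in decibels}
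\begin{tabular}{lccccc}
\toprule
$p$ & $1/2$ & $2/3$ & $1$ & $4/3$ & $3/2$\\
\midrule
Gain of hard- over soft-thresholding, $(2/p)^{2/p}$ & 24.08 & 14.31 & 6.02 & 2.64 & 1.67\\
Cost of the $\ell_1$-loss at $\omega=0.1$, $(\pi/1.8)^{2/p-1}$ & 7.26 & 4.84 & 2.42 & 1.21 & 0.81\\
\bottomrule
\end{tabular}
\end{table}

For $q=1$ and $\gamma=1$, the right side of \eqref{reach} is the LASSO constant in \eqref{lasso}. For the other suboptimal choices it describes what our algorithm reaches, and we do not claim it as a lower bound for every method using that penalty or loss. The experiments in \cite{Wen} used $m=0.4n$, which is outside our regime. Their trend in compressibility agrees with Table I. Their preference for $q=0.5$ or $0.7$ over $q=0.2$ on a compressible image does not appear in \eqref{reach}.

\section{Conclusion}

Under high undersampling, $m$ nonadaptive linear measurements of a power-law signal are worth $(1/p-1/2)m/\log(n/m)$ of its largest coefficients. A Gaussian matrix with hard-thresholding and continuation comes arbitrarily close to this value, and on the stable signal no matrix or decoder exceeds it. This fixes the largest possible gain over the LASSO constant at $(2/p)^{2/p}$. We have not determined the optimum at a fixed ratio $m/n$, or under a power constraint with background noise comparable to the signal tail. It also remains open whether partial DCT matrices attain the bound.

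\appendices

\section{Proof of Lemma 1}

Write $|\dd|_2=\|\dd\|/\sqrt K$, $|\dd|_1=\|\dd\|_1/K$ and $\Lambda=24/\sqrt\delta$. We condition on $\x$ and $\bm\xi$.

For real $a$, the number $\E|a+\sigma g|-|a|$ lies in $[0,\sigma]$ and is at least $\sigma\sqrt{2/\pi}-2|a|$. W.h.p.\ a fixed positive fraction of the first $m_0$ noise entries is bounded by a constant. Hence, for some $c\in(0,1)$,
\[
c\sigma-C\le\frac1{m_0}\sum_{i\le m_0}\big(\E|\xi_i+\sigma g|-|\xi_i|\big)\le\sigma\qquad(\sigma\ge0).
\]
Split $\x=\x'+\x''$, where $\x'$ keeps the entries above a fixed level. By \eqref{PL}, the level can be chosen so that w.h.p.\ $\x'$ has at most $(c/(4\Lambda))^2K$ nonzero entries and $|\x''|_2\le C$. Let
\[
F(\dd)=\frac1{m_0}\big(\|\y_0-\A_0(\x'+\dd)\|_1-\|\y_0-\A_0\x'\|_1\big).
\]
Then $\E F(\dd)\ge c|\dd|_2-C$. The penalty in \eqref{init} increases from $\x'$ to $\x'+\dd$ by at least $\Lambda|\dd|_1-\frac c2|\dd|_2$. So the expected increase of the objective is at least $\|\dd\|_*-C$, where $\|\dd\|_*=\frac c2|\dd|_2+\Lambda|\dd|_1$.

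Symmetrization and the contraction principle \cite{BLM} give
\[
\E\sup_{\|\dd\|_*\le R}|F(\dd)-\E F(\dd)|\le\frac4{\sqrt{Km_0}}\,\E\sup_{\|\dd\|_*\le R}|\langle\g,\dd\rangle| .
\]
Let $\tilde\g$ be $\g$ soft-thresholded at $2\sqrt L$. Then $|\langle\g,\dd\rangle|\le2\sqrt L\|\dd\|_1+\|\tilde\g\|\|\dd\|$ and $\E\|\tilde\g\|^2\le Cne^{-2L}=o(m)$. The right side above is therefore at most $R\,(4\sqrt{2/\delta}/\Lambda+o(1))\le R/4$.

For fixed $R$, the supremum on the left is an $O(m_0^{-1/2})$-Lipschitz function of the standardized entries of $\A_0$. By Gaussian concentration it is at most $R/2$ w.h.p. If $R$ is a large constant, the objective is then larger on the whole sphere $\|\dd\|_*=R$ than at $\dd=\mathbf 0$. Convexity gives $\|\x^0-\x'\|_*<R$, which proves the lemma.

\section{Proof of Theorem 1}

For each fixed $M$, w.h.p.\ every submatrix of $\A_1$ with at most $MK$ columns has operator norm at most $C_M\sqrt{m/K}$. This follows from Gaussian concentration and a union bound over $e^{O(m)}$ submatrices.

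Put $\mathbf u^0=\x^0$ and $\mathbf u^{t+1}=\eta_{\tau_t}(\x)$. We show by induction that $\x^t-\mathbf u^t$ has $O(K)$ nonzero entries w.h.p.\ and squared norm $o_P(K)$. This is trivial for $t=0$, and for $t=N$ it gives the theorem by \eqref{J}.

Assume the claim for some $t<N$. Write $\tau=\tau_t$ and $\dd=\x-\mathbf u^t=\sigma\sqrt K\,\hat\dd$, with $\sigma\ge0$ and $\|\hat\dd\|=1$. We have $\sigma\le\bar\sigma$ w.h.p.\ if $t=0$, and $\sigma\to\sigma_t$ otherwise. Condition on $\x$ and $\x^0$, which are independent of $\A_1$ and of the corresponding noise $\bm\xi_1$.

Let $\g=\sqrt K\A_1\hat\dd$ and $\bar{\bm\rho}=\bm\xi_1+\sigma\g$. The submatrix bound gives $\|\bm\rho^t-\bar{\bm\rho}\|^2=o_P(m)$. By the law of large numbers and Gaussian integration by parts, up to $o_P(1)$ terms,
\[
\frac{\sum_i\psi'(\rho^t_i)}{m_1}=\E\psi',\qquad
\frac{\|\psi(\bar{\bm\rho})\|^2}{m_1}=\E\psi^2,\qquad
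\frac{\langle\g,\psi(\bar{\bm\rho})\rangle}{m_1}=\sigma\,\E\psi'.
\]
Here the expectations are taken at $\zeta+\sigma g$, and the convergence is uniform for bounded $\sigma$. By \eqref{cond} and continuity, $\E\psi'$ stays away from zero. Splitting the rows of $\A_1$ along $\hat\dd$ and its orthogonal complement gives
\[
K\A_1^T\psi(\bar{\bm\rho})=\sqrt K\,\langle\g,\psi(\bar{\bm\rho})\rangle\,\hat\dd+\sqrt K\,\|\psi(\bar{\bm\rho})\|\,(\Id-\hat\dd\hat\dd^T)\g',
\]
where $\g'\in\mathbb R^n$ is an independent standard Gaussian vector. So the argument of $\eta_\tau$ in \eqref{iter} is
\[
\mathbf b=\x+\alpha\g'+\mathbf e,\qquad 2L\alpha^2=\frac{\Gamma(\sigma)}{1-\delta}+o_P(1).
\]
For each fixed $M$, the $MK$ largest entries of $\mathbf e$ have squared norm $o_P(K)$. Indeed, $\mathbf e$ is the sum of an $o_P(\sqrt K)$ multiple of $\hat\dd$ and an $O_P(K/m)$ multiple of $\A_1^T(\psi(\bm\rho^t)-\psi(\bar{\bm\rho}))$, to which the submatrix bound applies.

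By \eqref{cond}, there are constants $\tau',a>0$ with $\tau'<\tau-2a$ and $|\alpha|\le\tau'/\sqrt{2L}$ w.h.p. Let
\[
S_1=\{j:|x_j|>a\},\qquad S_2=\{j:\tau'|g'_j|>(\tau-2a)\sqrt{2L}\},\qquad S_3=\{j:|e_j|>a\}.
\]
Outside their union, both $\eta_\tau(b_j)$ and $\eta_\tau(x_j)$ vanish. We have $|S_1|=O(K)$ w.h.p.\ and $|S_3|=o_P(K)$. The Gaussian tail bound gives
\[
\E\sum_{j\in S_2}\big(1+g_j'^2/L\big)\le Cne^{-(1+c)L}=o(K).
\]
Thus the union has $O(K)$ elements. On it, $\alpha\g'$ has squared norm $o_P(K)$: the contribution of $S_1$ is $O_P(K/L)$, that of $S_2$ was just bounded, and that of $S_3\setminus S_2$ is at most $\tau^2|S_3|$. Hence $\mathbf b-\x$ has squared norm $o_P(K)$ on the union.

Finally, fix a small $a'>0$. Only $o_P(K)$ indices of the union have $|b_j-x_j|>a'$, and w.h.p.\ at most $Ca'K$ indices have $\big||x_j|-\tau\big|\le a'$. On these indices we use $|\eta_\tau(b_j)-\eta_\tau(x_j)|\le|b_j-x_j|+2\tau$. On the other indices of the union, $|\eta_\tau(b_j)-\eta_\tau(x_j)|\le C|b_j-x_j|$. Letting $a'\to0$ completes the induction.

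\section{Proof of Lemma 2}

For $a>0$, each entry of $a\V(t')$ is a Poisson sum with intensity $t'a^\beta\nu$ on $(0,av_1]$. Take $a=(t/t')^{1/\beta}>1$. The intensity is then $t\nu$ on $(0,av_1]$. So $\sqrt a\,\bar\x(t')$ has the law of $\bar\x(t)$ plus an independent vector. Also $at'\ge t$, because $\beta<1$. Adding an independent vector does not decrease entropy, and therefore
\[
h\big(\A\bar\x(t)+\sqrt{ts}\,\g\big)\le h\Big(\sqrt a\,\big(\A\bar\x(t')+\sqrt{t's}\,\g\big)\Big).
\]
The factor $\sqrt a$ adds $\frac m2\log a=\frac mp\log(t/t')$ to the entropy.

\section{Proof of Lemma 3}

Let $(\V',\Sg')$ be an independent copy of $(\V,\Sg)$. We have
\begin{equation}\label{small}
\Prb(V_j\le v)\le\exp\big(-\nu((v,v_1])\big)\qquad(0<v<v_1).
\end{equation}
Together with $\E V_j<\infty$, this shows that $\log V_j$, and hence $\log\det\Sg$, is integrable.

Since $\lambda\le1$, the Poisson intensity of $\V'+\lambda\V(t)$ is at most that of $(1+t\lambda^\beta)^{1/\beta}\V'$. The first vector is therefore stochastically smaller. As $\log\det$ is monotone,
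\begin{equation}\label{logdet}
\E\log\det\big(\Id+\lambda\Sg'^{-1}\Sg(t)\big)\le\frac m\beta\log(1+t\lambda^\beta)\le\frac{tm}{\beta L^2}.
\end{equation}
Taking $t=1$ and exchanging the two copies gives
\begin{equation}\label{first}
\E\log\det(\Id+\lambda\Sg^{-1}\Sg')\le\frac m{\beta L^2}.
\end{equation}
Next, restrict the expectation in \eqref{logdet} to the event that exactly one of the Poisson points defining $\V(t)$ exceeds a level $a$, and discard all other points. Divide by $t$, let $t\to0$, and then let $a\to0$. This gives
\begin{equation}\label{second}
\E\sum_j\int_0^{v_1}\log\big(1+\lambda v\,\mathbf a_j^T\Sg'^{-1}\mathbf a_j\big)\,\nu(dv)\le\frac m{\beta L^2}.
\end{equation}

By \eqref{small}, $\min_jV'_j\ge n^{-2/\beta}$ w.h.p. By Markov's inequality, we can fix a value of $\V'$ with this property for which the conditional expectations in \eqref{first} and \eqref{second} are at most $3m/(\beta L^2)$. Replace $\A$ by $\Sg'^{-1/2}\A$. The first bound in \eqref{norm} follows from \eqref{first}. The third follows from $\mathbf a_j^T\Sg'^{-1}\mathbf a_j\le1/V_j'$ for the original columns.

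For the second bound, use the new columns and put $w_j=\sqrt\lambda\,\|\mathbf a_j\|\,\bar x_j$. Jensen's inequality, the subadditivity of $\log(1+\cdot)$ over the Poisson points, and \eqref{second} give
\[
\sum_j\E\log(1+w_j^2)\le Cm/L^2 .
\]
Let $Q_j$ be the integer nearest to $w_j$. The entries of $\bar\x$ are independent, so
\[
I(\bar\x;\A\bar\x+\lambda^{-1/2}\g)\le\sum_jI(w_j;w_j+g)\le\sum_j\Big[H(Q_j)+\frac12\E(w_j-Q_j)^2\Big].
\]
Bound $H(Q_j)$ by the cross-entropy with the law that has mass $1-K/n$ at zero and mass $(K/n)/(2|k|(|k|+1))$ at each integer $k\ne0$. Each of $1_{\{Q_j\ne0\}}$, $\log(1+|Q_j|)$ and $(w_j-Q_j)^2$ is at most $C\log(1+w_j^2)$. Since $\log(n/K)\le2L$, the sum is at most $2K+CL\cdot m/L^2\le CK$.

\section{Proof of Lemma 4}

We treat both cases together. Let $\Z$ be a sum of $r'\in\{r-1,r\}$ blocks $\A\bar\x^{(i)}+\sqrt\lambda\,\g_i$, with total noise variance $s=r'\lambda/r$.

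For each of the $nr'$ independent variables $w=\bar x_j^{(i)}$, let $f_w$ be the density of $\Z-w\mathbf a_j$, and put
\[
\imath_w=\log f_w(\Z-w\mathbf a_j)-\log f(\Z).
\]
This is the information density of $w$ and $\Z$, so $\E\imath_w=I(w;\Z)$ and $\E e^{-\imath_w}=1$. Its first term does not depend on the value of $w$. The Efron--Stein inequality and the Gaussian Poincar\'e inequality \cite{BLM} give
\begin{equation}\label{ES}
\mathrm{Var}(\log f(\Z))\le\sum_w\E\imath_w^2+s\,\E\|\nabla\log f(\Z)\|^2\le\sum_w\E\imath_w^2+m .
\end{equation}
By independence and Lemma 2,
\begin{equation}\label{sumI}
\sum_wI(w;\Z)\le\sum_iI(\bar\x^{(i)},\g_i;\Z)\le\frac{r'm}p\log\frac{r'}{r'-1}\le\frac{2m}p .
\end{equation}

The quantity $\E e^{\imath_w/2}$ is the integral of the $3/2$ power of a likelihood ratio, so it obeys the data processing inequality. The vector $\Z$ can be simulated from the scalar observation $aw+g$, where $a=\|\mathbf a_j\|/\sqrt s\le n^C$. Let $k$ be the density of this observation and $\varphi\le1$ the standard Gaussian density. Then
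\[
\E e^{\imath_w/2}\le\int\frac{\E\,\varphi(z-aw)^{3/2}}{\sqrt{k(z)}}\,dz\le\int\sqrt{k(z)}\,dz\le\sqrt{\pi(2+a^2\E w^2)}\le n^C .
\]
The third step is the Cauchy--Schwarz inequality with weight $1+z^2$.

For $R>0$ and all real $z$,
\[
z^2\le(2+R)(z+e^{-z}-1)+Ce^{z/2-R/4},
\]
where the first term suffices for $z\le R$ and the second for $z>R$. Apply this to $z=\imath_w$, with $R$ a large multiple of $\log n$. By \eqref{sumI} we get $\sum_w\E\imath_w^2\le Cm\log n$, and \eqref{ES} completes the proof.

\section{Proof of Lemma 5}

We use de Bruijn's identity and the I-MMSE identity \cite{GSV}. For a vector $\U$ with finite second moment, independent of $\g$, they state that
\begin{align*}
2s\,\frac d{ds}h(\U+\sqrt s\,\g)&=\E\big\|\E[\g\mid\U+\sqrt s\,\g]\big\|^2,\\
2\,\frac d{dt}I(\U;\sqrt t\,\U+\g)&=\E\big\|\U-\E[\U\mid\sqrt t\,\U+\g]\big\|^2 .
\end{align*}

Let $\Omega_i=(\U_i,\g_i)$ and $\Omega=(\Omega_i)_i$, and let $\Omega_{-i}$ omit the $i$th block. Then $I(\Omega_i;\Omega_{-i})\le T$. For fixed $s$, define
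\[
\ph=\E[\g\mid\W_s],\qquad
\ph_i=\theta^{-1}\E[\g-\g_i\mid\W^i_s],\qquad
\ph_i^*=\theta^{-1}\E[\g-\g_i\mid\W^i_s,\Omega_i],
\]
and $e_i(s)^2=\E\|\ph_i^*-\ph_i\|^2=\E\|\ph_i^*\|^2-\E\|\ph_i\|^2$. De Bruijn's identity gives
\begin{equation}\label{dB}
2s\Delta'(s)=r\,\E\|\ph\|^2-\theta\sum_i\E\|\ph_i\|^2 .
\end{equation}
Applied with and without conditioning on $\Omega_i$, it also gives
\begin{equation}\label{ei}
\frac\theta2\int_{s_0}^{s_1}e_i(s)^2\,\frac{ds}s=I(\W^i_{s_0};\Omega_i)-I(\W^i_{s_1};\Omega_i)\le T.
\end{equation}
The vector $\ph$ is a function of $(\W_s^i,\Omega_i)$, and $\E[\g-\g_i\mid\g,(\U_k)_k]=\theta\g$. Hence $\E\langle\ph,\ph_i^*\rangle=\E\|\ph\|^2\le m$, and
\begin{equation}\label{cross}
\E\langle\ph,\ph_i\rangle\ge\E\|\ph\|^2-\sqrt m\,e_i(s).
\end{equation}

The main step is the inequality
\begin{equation}\label{drop}
\E\|\ph\|^2\le\sum_i\E\|\ph-\theta\ph_i\|^2+2\sqrt{rmT}.
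\end{equation}
To prove it, observe $\ph$ through the channel $\mathbf O_t=\sqrt t\,\ph+\g'$, where $\g'$ is an independent standard Gaussian vector. We bound $I(\Omega;\mathbf O_t)=I(\ph;\mathbf O_t)$ from both sides.

For the lower bound, note that $\E[\ph\mid\mathbf O_t]=\E[\g\mid\mathbf O_t]$. The relative entropy of any law with respect to the standard Gaussian is at least half the squared norm of its mean. Therefore
\[
\E\big\|\E[\ph\mid\mathbf O_t]\big\|^2\le2I(\g;\mathbf O_t)\le2I(\ph;\mathbf O_t)\le tm .
\]
Integrating the I-MMSE identity yields
\[
I(\Omega;\mathbf O_t)\ge\frac t2\,\E\|\ph\|^2-\frac{t^2m}4 .
\]
For the upper bound, the chain rule gives
\[
I(\Omega;\mathbf O_t)\le\sum_iI(\Omega_i;\mathbf O_t,\Omega_{-i})\le rT+\sum_iI(\Omega_i;\mathbf O_t\mid\Omega_{-i})\le rT+\frac t2\sum_i\E\|\ph-\theta\ph_i\|^2 .
\]
In the last step we compared the law $\mathcal N(\sqrt t\,\ph,\Id)$ of $\mathbf O_t$ given $\Omega$ with $\mathcal N(\sqrt t\,\theta\ph_i,\Id)$, which depends only on $\Omega_{-i}$. The two bounds give \eqref{drop} with the error term $tm/2+2rT/t$. Its infimum over $t>0$ is $2\sqrt{rmT}$.

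Now expand the squares in \eqref{drop}, use \eqref{cross} and the identity $1-r(1-2\theta)=r\theta$, and divide by $\theta\ge1/2$. By \eqref{dB},
\[
2s\Delta'(s)\le2\sqrt m\sum_ie_i(s)+4\sqrt{rmT}.
\]
Integrating against $ds/s$ and applying the Cauchy--Schwarz inequality with \eqref{ei} proves the lemma.

\section{Proof of Lemma 6}

An invertible transformation of the measurements does not change what can be computed from them, so we may assume \eqref{norm}. Let $\Omega_i=(\V^{(i)},\bar\x^{(i)})$, $D_i=S\cap B_i$ and $D=(D_1,\dots,D_r)$. Then $D$ is a function of $\Omega=(\Omega_i)_i$ with finitely many values.

By Markov's inequality, $\Prb(j\in B_i)\le CK/n\le e^{-L}$ for large $L$. Since $D_i$ is a subset of both $B_i$ and $S$,
\begin{equation}\label{common}
H(D_i\mid\V^{(i)})\le\E|B_i|\log2\le CK,\qquad H(D\mid\A\bar\x)\le rMK\log2 .
\end{equation}

For a value $d$ of $D$ with positive probability and a random element $X$, let $\KL_d(X)$ be the relative entropy of the law of $X$ given $D=d$ with respect to its unconditional law. Let $h_d$ denote differential entropy given $D=d$. Note that $\KL_d(\Omega)=-\log\Prb(D=d)$. We bound
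\[
\Delta_d=\sum_i\big[h_d(\Z)-h_d(\Z^i)\big]
\]
from above and from below.

\textit{Upper bound.} We have $h_d(\Z)=\E[-\log f(\Z)\mid D=d]-\KL_d(\Z)$, and likewise for $\Z^i$. By Lemma 4 and $\log n=o(m)$,
\begin{equation}\label{hd}
h_D(\Z)-h_D(\Z^i)=h(\Z)-h(\Z^i)-\KL_D(\Z)+\KL_D(\Z^i)+o_P(m).
\end{equation}

The difference $\KL_D(\Omega)-\KL_D(\Z)$ is nonnegative and has mean $H(D\mid\Z)$. Let $\mathcal V=(\V^{(i)})_i$. The pair $(\Z,\g)$ determines $\A\bar\x$, so
\[
H(D\mid\Z)\le H(D\mid\A\bar\x)+I(\g;\Z,D)\le H(D\mid\A\bar\x)+I(\g;\Z\mid\mathcal V)+H(D\mid\mathcal V).
\]
Given $\mathcal V$, the vector $\A\bar\x$ is Gaussian with covariance $\Sg$. Thus $I(\g;\Z\mid\mathcal V)=\frac12\E\log\det(\Id+\lambda\Sg^{-1})$. By \eqref{norm} and \eqref{common}, $H(D\mid\Z)\le CK$, and
\begin{equation}\label{KL1}
\KL_D(\Z)=\KL_D(\Omega)-O_P(K).
\end{equation}

Given $D=d$, the block $\Omega_i$ lies in the event $\{B_i\supseteq d_i\}$, whose unconditional probability is at most $e^{-L|d_i|}$. So $\KL_d(\Omega_i)\ge L|d_i|$. Relative entropy with respect to a product measure is superadditive, and data processing gives
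\begin{equation}\label{KL2}
\KL_d(\Z^i)\le\KL_d(\Omega_{-i})\le\KL_d(\Omega)-L|d_i| .
\end{equation}
Substituting \eqref{KL1} and \eqref{KL2} into \eqref{hd} and using Lemma 2, we obtain
\begin{equation}\label{up}
\Delta_D\le\frac{rm}p\log\frac1\theta-L\sum_i|D_i|+o_P(m).
\end{equation}

\textit{Lower bound.} Put $T_d=\KL_d(\Omega)-\sum_i\KL_d(\Omega_i)$. This is the relative entropy of the conditional law of $\Omega$ with respect to the product of its marginals. It therefore bounds $I(\Omega_i;\Omega_{-i}\mid D=d)$ for every $i$. By \eqref{common},
\[
\E T_D=H(D)-\sum_iI(\Omega_i;D)\le\sum_i\big[H(D_i)-I(\Omega_i;D_i)\big]=\sum_iH(D_i\mid\Omega_i)\le CK .
\]

Apply Lemma 5 under the conditional law given $D=d$, with $\U_i=\A\bar\x^{(i)}$, $s_0=\lambda$ and $s_1=1/(\theta\lambda)$. The vectors $\g_i$ remain independent of the $\U_i$, because $D$ is a function of $\Omega$. We have $\Delta(s_0)=\Delta_d$, and the error term is
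\[
O_P\big(\sqrt{mK}\log L\big)=O_P\big(m\log L/\sqrt L\big)=o_P(m).
\]

At the level $s_1$, we have $h_d(\W_{s_1})\ge\frac m2\log(2\pi es_1)$. The quantity $h_D(\W^i_{s_1})-\frac m2\log(2\pi e\theta s_1)$ is nonnegative. Removing the conditioning and adding the independent vector $\A\bar\x^{(i)}$ can only increase its mean. That mean is thus at most $I(\bar\x;\A\bar\x+\lambda^{-1/2}\g)\le CK$. Hence
\begin{equation}\label{down}
\Delta_D\ge\frac{rm}2\log\frac1\theta-o_P(m).
\end{equation}

Comparing \eqref{up} with \eqref{down} and dividing by $L$ proves the lemma. Every error term was bounded through a moment estimate that does not depend on $\A$ or on the rule for $S$, so the conclusion is uniform.

\section{Proof of Theorem 2}

By conditioning, it suffices to prove uniform bounds for deterministic matrices and decoders. If $\A$ has rank less than $m$, replace it by a matrix of rank $m$ with a larger row space. This only helps the decoder.

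Write $\x=\bar\x+\x'$, where $\x'$ is generated by the Poisson points above $v_1$ and is independent of the blocks $(\V^{(i)},\bar\x^{(i)})$. Given $\x'$, the set $S$ is a function of $\A\bar\x$, so Lemma 6 applies. An index $j\in S$ with $|x_j|>u$ belongs to some $S\cap B_i$ or to one of the sets
\[
F_1=\{j:x'_j\ne0\},\qquad F_2=\{j:|\bar x_j|>u,\ V_j\le rv_0\}.
\]
Their sizes are binomial, and
\[
\E|F_1|\le\frac{c_p}\beta\,v_1^{-\beta}K,\qquad
\E|F_2|\le\frac n{u^2}\int_0^{rv_0}v\,\nu(dv)=\frac{c_p(rv_0)^{1-\beta}}{(1-\beta)u^2}\,K .
\]
Choose $r$ with $r\log(1/\theta)<1+\epsilon/2$. Then choose $v_1$ and $v_0$ so that both means are at most $\epsilon k^*/8$. Since $K\to\infty$, both sizes are at most $\epsilon k^*/4$ w.h.p. Together with Lemma 6, this proves \eqref{list}.

For \eqref{lower}, by \eqref{Ek} we need only consider the event $\|\hat\x-\x\|^2\le CK$. Fix a small $u>0$. On this event, w.h.p.,
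\[
\#\{j:|\hat x_j|>u\}\le\#\{j:|x_j|>u/2\}+4CK/u^2\le MK
\]
for a constant $M$. Let $S=\{j:|\hat x_j|>u\}$ if this set has at most $MK$ elements, and $S=\emptyset$ otherwise. Applying \eqref{list} with a tolerance $\epsilon'$ gives, w.h.p.\ on the same event,
\[
\frac{\|\hat\x-\x\|^2}K\ge\frac1K\sum_{j\notin S}(|x_j|-u)_+^2\ge\frac1K\sum_{k>(1+\epsilon')k^*}(|x|_{(k)}-u)_+^2 .
\]
The right side converges in probability to
\[
\int_{(1+\epsilon')(2-p)/p}^\infty(t^{-1/p}-u)_+^2\,dt .
\]
As $u,\epsilon'\to0$, this integral tends to $(p/(2-p))^{2/p}$. By \eqref{Ek}, this proves \eqref{lower}.

\section{Proof of Corollaries 1 and 2}

Under \eqref{mix}, $\zeta=0$ with probability $1-\omega$, and $|\zeta|=\infty$ otherwise. For the redescending loss, $\Gamma(\sigma)\to\sigma^2/(1-\omega)$ as $B\to\infty$, uniformly for bounded $\sigma$. For the smoothed $\ell_1$-loss, $|\psi|\le1$ and $\psi'(t)$ decreases in $|t|$. Hence, for $\sigma>0$,
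\[
\sup_{\sigma'\le\sigma}\Gamma(\sigma')\le\big((1-\omega)\,\E\psi'(\sigma g)\big)^{-2}\to\frac{\pi\sigma^2}{2(1-\omega)^2}\qquad(\varepsilon\to0).
\]
In both cases it suffices to satisfy the finitely many strict inequalities \eqref{cond} with $\sigma^2/\gamma$ in place of $\Gamma(\sigma)$, and to choose $B$ or $\varepsilon$ last.

Define $\tau$ by $J\tau^{2-p}=\mathcal E$. Condition \eqref{reach} says that $\gamma\tau^p>J$. Choose $\delta>0$ and $a>1$ with $(1-\delta)\gamma\tau^p>Ja^{2-p}$. Put $\tau_t=a^{N-1-t}\tau$, with $N$ so large that $(1-\delta)\gamma\tau_0^2>\bar\sigma^2$. All the inequalities then hold, and Theorem 1 gives the limit $\mathcal E$.

To compare the constants $J_q$, fix $u>1$ and write \eqref{bias} as
\[
G(b,q):=\log\frac b{b_q}+(1-q)\log\frac{u-b}{1-b_q}=0 .
\]
Let $\chi=1/b_q-(1-q)/(1-b_q)=(2-q)(1/q-1/2)>0$. Since $b<b_q$ and $u-b>1-b_q$, we have $\partial_bG\ge\chi>0$ and $\partial_qG\le-\chi\,db_q/dq<0$. So $b$ increases strictly with $q$ and lies in $(0,1)$. By \eqref{J}, $J_q$ is strictly increasing on $[0,1]$. This proves Corollary 1.

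By \eqref{Ek}, $E_{(1-\omega)k^*}(\x)/K\to J_0^{2/p}(1-\omega)^{1-2/p}$. Corollary 2(i) thus follows from Corollary 1.

For Corollary 2(ii), let $\y'$ equal $\y$ on the clean measurements and $\bm\xi$ on the corrupted ones. For fixed $n$, the total variation distance between the laws of $(\A,\x,\y)$ and $(\A,\x,\y')$ tends to zero as $\kappa\to\infty$, by dominated convergence. Choose $\kappa_n\ge n$ so that this distance is at most $1/n$.

A decoder applied to $\y'$ is a randomized decoder of the clean measurements. W.h.p.\ there are at most $m'=\lceil(1-\omega)m+m^{2/3}\rceil$ of them. The bound \eqref{lower} is invariant under rescaling of $\x$, so it applies with $m'$ in place of $m$, conditionally on $\A$ and the outlier positions. The corresponding value of \eqref{kstar} is $(1+o(1))(1-\omega)k^*$, and \eqref{Ek} completes the proof.

\begin{thebibliography}{99}

\bibitem{CT} E. J. Cand\`es and T. Tao, ``Near-optimal signal recovery from random projections: Universal encoding strategies?'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

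\bibitem{Don} D. L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

\bibitem{CS} R. Chartrand and V. Staneva, ``Restricted isometry properties and nonconvex compressive sensing,'' \emph{Inverse Problems}, vol. 24, 2008.

\bibitem{Wen} F. Wen, Y. Yang, L. Pei, W. Yu, and P. Liu, ``Efficient and robust recovery of sparse signal and image using generalized nonconvex regularization,'' arXiv:1703.07952, 2017.

\bibitem{MRV} P. Merino, D. Riera, and D. Villac\'is, ``DC optimization for quasinormed total variation image reconstruction,'' arXiv:2611.36587, 2026.

\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\le1$,'' \emph{J. Complexity}, vol. 26, 2010.

\bibitem{DIPW} K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, ``Lower bounds for sparse recovery,'' in \emph{Proc. SODA}, 2010.

\bibitem{PW} E. Price and D. P. Woodruff, ``$(1+\epsilon)$-approximate sparse recovery,'' in \emph{Proc. FOCS}, 2011.

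\bibitem{CD} E. J. Cand\`es and M. A. Davenport, ``How well can we estimate a sparse vector?'' \emph{Appl. Comput. Harmon. Anal.}, vol. 34, 2013.

\bibitem{WV} Y. Wu and S. Verd\'u, ``Optimal phase transitions in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

\bibitem{DJMM} D. Donoho, I. Johnstone, A. Maleki, and A. Montanari, ``Compressed sensing over $\ell_p$-balls: Minimax mean square error,'' arXiv:1103.1943, 2011.

\bibitem{GCD} R. Gribonval, V. Cevher, and M. E. Davies, ``Compressible distributions for high-dimensional statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

\bibitem{ZMW} L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long, ``Does $\ell_p$-minimization outperform $\ell_1$-minimization?'' arXiv:1501.03704, 2015.

\bibitem{RP} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, 2019.

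\bibitem{ABBN} S. Artstein, K. Ball, F. Barthe, and A. Naor, ``Solution of Shannon's problem on the monotonicity of entropy,'' \emph{J. Amer. Math. Soc.}, vol. 17, 2004.

\bibitem{MB} M. Madiman and A. Barron, ``Generalized entropy power inequalities and monotonicity properties of information,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.

\bibitem{TV} A. M. Tulino and S. Verd\'u, ``Monotonic decrease of the non-Gaussianness of the sum of independent random variables: A simple proof,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.

\bibitem{Joh} O. Johnson, ``A conditional entropy power inequality for dependent variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, 2004.

\bibitem{BD} T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 27, 2009.

\bibitem{Nda} M. Ndaoud, ``Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach,'' arXiv:2008.12236, 2020.

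\bibitem{NT} M. Ndaoud and A. B. Tsybakov, ``Optimal variable selection and adaptive noisy compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, 2020.

\bibitem{Bic} P. J. Bickel, ``One-step Huber estimates in the linear model,'' \emph{J. Amer. Statist. Assoc.}, vol. 70, 1975.

\bibitem{DMM} D. L. Donoho, A. Maleki, and A. Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 106, 2009.

\bibitem{BC} A. Belloni and V. Chernozhukov, ``$\ell_1$-penalized quantile regression in high-dimensional sparse models,'' \emph{Ann. Statist.}, vol. 39, 2011.

\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.

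\end{thebibliography}

\end{document}
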